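\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[theorem]

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\tO}{\widetilde O}
\newcommand{\PRD}{\operatorname{PRD}_{1:T}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Solve}{\operatorname{Solve}}
\newcommand{\Pub}{\operatorname{Pub}}

\title{One Newton Step Fewer in Sequential Machine Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

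\begin{document}
\maketitle

\begin{abstract}
A sequential unlearning algorithm answers a stream of deletion requests with
models that are hard to distinguish from noisy retraining. When the dimension
and the number of deletions are proportional to the sample size $n$,
\citet{shang} achieve this with 1/2/2/3 Newton steps per deletion in the
pointwise partial, pathwise partial, pointwise perfect and pathwise perfect
settings. These counts are sharp for their update rule and calibration. We
change the mechanism and lower the counts to 1/1/1/2, in the following sense.
Under their assumptions, a rare hidden correction gives pathwise certification
with $1+o(1)$ steps (partial) and $2+o(1)$ steps (perfect) on average, without
raising the maximum. The certificate has $\epsilon=0$, and in the perfect
setting the risk degradation falls from $\tO(n^{-1})$ to $\tO(n^{-3/2})$. If
third derivatives are H\"older continuous, a debiased Newton step gives perfect
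certification with one step (pointwise) or two steps (pathwise) at every
deletion. For losses with bounded curvature, the average counts also hold under
arbitrary adaptive requests. Finally, pathwise perfect Newton schemes can need
nearly two steps on average, at every vanishing noise level.
\end{abstract}

\section{Introduction}

When training records are withdrawn, a deployed model should be replaced by one
that looks as if it had been trained without them. Certified unlearning does
this by approximating the retrained model and hiding the approximation error in
noise \citep{guo,sekhari}. A stream of requests raises two further issues. An
observer may see all the releases, so a \emph{pathwise} certificate for their
joint law is preferable to a \emph{pointwise} one for each marginal. Also, the
owner may be required to restart from the last noisy release (\emph{perfect}
unlearning) and not from an unpublished model (\emph{partial} unlearning).

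\citet{shang} analyze the four combinations for regularized generalized linear
models with $p\asymp n$ parameters and a linear number $T$ of deletions. Each
issue costs them one Newton step. Pathwise certification multiplies the noise
by $\sqrt T$, which a more accurate center must offset. In perfect unlearning
the noise re-enters the next Newton step. They leave adaptive requests as an
open direction.

We ask: \textbf{are these extra steps required by the certificate, or only by
the mechanism?} Of the four settings, only pathwise perfect unlearning turns
out to need a second step on most deletions.
\begin{itemize}
\item \textbf{Pathwise certification at the pointwise price.} We take the last
Newton step only with a small probability $q$, and on those rounds tilt the
noise enough to compensate for the rounds on which it is skipped. Up to
logarithms, this removes the factor $\sqrt T$ from the noise. It lowers the
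average counts from $2$ and $3$ to $1+q$ and $2+q$, and it certifies in total
variation. No assumption is added.
\item \textbf{Perfect certification at the partial price.} Noise fed into a
Newton step produces a bias and a fluctuation of comparable norm. For smooth
models one extra pass over the data cancels the bias. The fluctuation is spread
over so many directions that a single release does not reveal it. The counts
$2$ and $3$ become $1$ and $2$, without averaging.
\item \textbf{Adaptive requests.} For losses with bounded curvature, most
deletions are as easy as nonadaptive ones, simultaneously for all deletion
orders. The average counts therefore hold against a requester who knows the
data and sees every release.
\item \textbf{Sharpness at every noise level.} For pathwise perfect Newton
schemes, no choice of vanishing noise level brings the worst-case average below
two.
\end{itemize}

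The closest work is \citet{shang}. We use their model, their retraining
reference, their stopping test and four of their auxiliary results
(Lemma~\ref{lem:import}). \citet{zou} and \citet{pandey} treat a single
deletion batch when $p\asymp n$. Perfect unlearning is due to \citet{neel}, and
\citet{gupta} study adaptive requests. \citet{kuang} certify the whole
transcript of one-step Newton updates under adaptive requests, and reduce the
cost of composition with random-walk noise. They work in fixed dimension with
$o(n)$ deletions and keep the original fit. \citet{benarroch} reuse past noise
in a gradient method without hidden state, under a different reference.

Several of our devices have precedents. Rejection sampling with rare
recomputation appears in the exact unlearning method of \citet{ullah}.
Splitting a law into a cheap component and a rarely sampled residual is the
composition method of random variate generation \citep{devroye}, and
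Remark~\ref{rem:plain} uses the randomized debiasing of \citet{rhee}. The
debiased step resembles corrected scores for measurement error
\citep{nakamura}. We bound Newton remainders in $\ell_4$, as in \citet{rad},
and Gaussian mixtures by the second-moment method \citep{ingster}.

\section{Framework and Preliminaries}

\subsection{Sequential Unlearning Framework}

Let $D=\{(x_i,y_i)\}_{i=1}^n$, with design matrix $X$. Round $k\le T$ deletes
an index $i_k$ and leaves $S_k=[n]\setminus\{i_1,\dots,i_k\}$. Put
\[
 F_k(\beta)=\sum_{i\in S_k}\ell(y_i,x_i^\top\beta)+\lambda r(\beta),\qquad
 g_k=\nabla F_k,\qquad H_k=\nabla^2F_k,\qquad b_k=\arg\min F_k .
\]
Each $F_k$ is $\mu$-strongly convex under the assumptions below. The algorithm
starts from $b_0$ and publishes $Y_k$ in round $k$. The \emph{reference}
publishes $b_k$ plus fresh $N(0,\sigma^2I_p)$ noise. A partial algorithm may
carry an unpublished model between rounds. A perfect algorithm carries only
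$Y_k$ and the retained data.

Unless stated otherwise the order is \emph{fixed}, with $i_k=k$. An
\emph{adaptive requester} is any measurable rule that chooses $i_k\in S_{k-1}$
from $D$, its own random seed, and the earlier requests and releases.

\begin{definition}[Certification]
Laws $P,Q$ are $(\epsilon,\delta)$-indistinguishable if
$P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all
events $E$. Fix $D$. An algorithm is $(\epsilon,\delta)$-\emph{pointwise
certified} if, for each $k$, its $k$th release and that of the reference have
indistinguishable laws. It is $(\epsilon,\delta)$-\emph{pathwise certified} if
this holds for the transcripts $(i_k,Y_k)_{k\le T}$ generated with the same
requester.
\end{definition}

A $(0,\delta)$ certificate bounds total variation by $\delta$, and implies an
$(\epsilon,\delta)$ certificate for every $\epsilon$. As in \citet{shang}, the
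observer does not see iteration counts or running times.

\begin{definition}[Population-risk degradation]
With $R(\beta)=\EE\,\ell(y,x^\top\beta)$ for an independent test pair, let
$\PRD=\max_{k\le T}[R(Y_k)-R(b_k)]_+$.
\end{definition}

\subsection{Newton--CG unlearning}

\paragraph{The solver.}
A Newton--CG step with tolerance $\tau$ replaces $u$ by $u-d$, where conjugate
gradient (CG) is run until $\|g_k(u)-H_k(u)d\|\le\mu\tau/8$. The routine
$\Solve_k(u,\tau,J)$ takes at most $J$ such steps. It stops after the first one
that passes the \emph{gate} $\|g_k(u)\|\le\mu\tau$. If none passes, it calls the
\emph{fallback} of \citet{shang}. This is gradient descent, started at
whichever of $u$ and $0$ has the smaller objective and run until the gate
passes. Its step size $t$ is halved, starting from $1$, until the objective
decreases by at least $t\|g_k\|^2/2$. The routine is deterministic, and strong
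convexity gives
\begin{equation}\label{eq:solve}
 \|\Solve_k(u,\tau,J)-b_k\|\le\tau\qquad\text{for every $D$ and $u$.}
\end{equation}

\paragraph{Rare correction.}
Suppose $c$ is a cheap center and $c+v$ an accurate one. The density of
$N(v,\sigma^2I)$ relative to $N(0,\sigma^2I)$ splits as
\[
 \Lambda_v(z)=\exp\Bigl(\frac{v^\top z}{\sigma^2}-\frac{\|v\|^2}{2\sigma^2}\Bigr)
 =(1-q)+q\,w_v(z),\qquad w_v=1+\frac{\Lambda_v-1}{q}.
\]
The component of weight $1-q$ can be sampled without knowing $v$. When
$\|v\|\ll q\sigma$, the function $w_v$ is almost a probability density. Let
$\bar w_v$ be $w_v$ clipped to $[0,2]$. The publishing routine $\Pub(c,v)$
proposes $Z\sim N(0,\sigma^2I)$, accepts it with probability $\bar w_v(Z)/2$,
repeats until acceptance, and returns $c+Z$. In particular $\Pub(c,0)$ is the
Gaussian mechanism used by the reference.

\begin{algorithm}[ht]
\small\DontPrintSemicolon
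\caption{Sequential unlearning with rare correction}\label{alg:rare}
\KwIn{$D$; $b_0$; $J\in\{1,2\}$; tolerances $\tau_J,\tau_{J+1}$; noise level
$\sigma$; probability $q$.}
Set $u\leftarrow b_0$\;
\For{$k=1,\dots,T$}{
 Delete $i_k$ and set $c_k\leftarrow\Solve_k(u,\tau_J,J)$\;
 Draw a fresh hidden coin $B_k\sim\operatorname{Bernoulli}(q)$\;
 \eIf{$B_k=0$}{Publish $Y_k\leftarrow\Pub(c_k,0)$\;}
 {Set $c_k^+\leftarrow\Solve_k(c_k,\tau_{J+1},1)$ and publish
  $Y_k\leftarrow\Pub(c_k,c_k^+-c_k)$\;}
 Set $u\leftarrow c_k$ (partial) or $u\leftarrow Y_k$ (perfect); keep only $u$
 and the retained data\;
}
\end{algorithm}

\paragraph{Debiased step.}
When the starting point $u$ contains $N(0,\sigma^2I)$ noise, a \emph{debiased}
Newton--CG step replaces the right-hand side $g_k(u)$ of the linear system by
\begin{equation}\label{eq:debias}
 g_k(u)+\frac{\sigma^2}{2}\Bigl[\sum_{i\in S_k}\|x_i\|^2\,
 \dddot\ell(y_i,x_i^\top u)\,x_i+\lambda\bigl(r_j'''(u_j)\bigr)_{j\le p}\Bigr].
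\end{equation}
Dots denote derivatives in the second argument. The added term costs $O(np)$
operations, like a gradient, and the step still solves one linear system.

\section{Main theoretical contributions}

\begin{table}[ht]
\centering\small
\caption{Newton--CG steps per deletion and $\PRD$, up to logarithms, for
$T\asymp n$ and $q=1/\log n$. Entries with $o(1)$ are averages. They have
$\epsilon=0$ and, under A6, allow adaptive requests.}\label{tab}
\smallskip
\begin{tabular}{llccccl}
\toprule
&&\multicolumn{2}{c}{\citet{shang}}&\multicolumn{3}{c}{This paper}\\
\cmidrule(lr){3-4}\cmidrule(lr){5-7}
State&Certification&Steps&PRD&Steps&PRD&Result\\
\midrule
Partial&Pointwise&1&$n^{-1}$&\multicolumn{2}{c}{unchanged}&\\
&Pathwise&2&$n^{-1}$&$1+o(1)$&$n^{-1}$&Theorem~\ref{thm:partial}\\
\midrule
Perfect&Pointwise&2&$n^{-3/2}$&$1$&$n^{-1}$&Theorem~\ref{thm:debias}(a), with A5\\
&Pathwise&3&$n^{-1}$&$2+o(1)$&$n^{-3/2}$&Theorem~\ref{thm:perfect}\\
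&&&&$2$&$n^{-1}$&Theorem~\ref{thm:debias}(b), with A5\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} compares our results with Theorems 3.1--3.4 of \citet{shang}.
Their lower bound, Theorem 3.5, counts the ordinary Newton steps needed to reach
their tolerances, so it does not apply to the mechanisms above.

\subsection{Assumptions}

Let $\lambda>0$ be fixed, $p/n\to\gamma\in(0,1)$, and $1\le T\le c'n$ for a
fixed $c'<1$. The notation $\tO$ hides deterministic constants and powers of
$\log n$. Assumptions A1--A4 are those of \citet{shang}.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \textbf{A1 (Design).} The pairs are i.i.d.\ and $x_i\sim N(0,\Sigma/p)$.
The eigenvalues of $\Sigma$ lie in a fixed interval
$[c_\Sigma,C_\Sigma]\subset(0,\infty)$.
\item \textbf{A2 (Responses).} $n\PP(|y_1|>C_y)\to0$ for some $C_y=\tO(1)$, and
$\EE|y_1|^{2s}=O(1)$.
\item \textbf{A3 (Loss).} $\ell(y,\cdot)$ is nonnegative, convex and $C^3$. For
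fixed $C,s>0$, each of $\ell,|\dot\ell|,|\dddot\ell|$ is at most
$C(1+|y|^s+|t|^s)$ at $(y,t)$.
\item \textbf{A4 (Penalty).} $r(\beta)=\sum_jr_j(\beta_j)$ is $C^2$, with
$r(0)=0$ and $\nabla r(0)=0$. For a fixed $\nu>0$ we have
$\nu\le r_j''\le\tO(1)$, and $r_j''$ is $\tO(1)$-Lipschitz. Set
$\mu=\lambda\nu$.
\end{itemize}
Theorem~\ref{thm:debias} also uses A5, and Theorem~\ref{thm:adaptive} also uses
A6.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \textbf{A5 (H\"older third derivatives).} Each $r_j$ is $C^3$. For a fixed
$\alpha\in(0,1]$ and all $|t-t'|\le1$,
\[
 |\dddot\ell(y,t)-\dddot\ell(y,t')|\le C(1+|y|^s+|t|^s)|t-t'|^\alpha,\qquad
 |r_j'''(t)-r_j'''(t')|\le\tO(1)|t-t'|^\alpha .
\]
\item \textbf{A6 (Bounded curvature).}
$\ddot\ell(y,t)+|\dddot\ell(y,t)|\le C(1+|y|^s)$ for all $y,t$.
\end{itemize}
Both hold for ridge regression, ridge-logistic regression, and the two families
behind the lower bounds of \citet{shang}.

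Fix $0<\epsilon\le1$ and $0<\delta<1/2$. All statements are for sufficiently
large $n$. We write $\cG_n$ for the data class of \citet{shang}, which has
probability $1-o(1)$. An event holds \emph{with overwhelming probability}
(w.o.p.) if, given $D$, its failure probability decays faster than every power
of $n$. The deterministic tolerances $\tau_j$ are defined in \eqref{eq:tau} and
satisfy
\[
 \tau_1=\tO(n^{-1/2}),\qquad\tau_2=\tO(n^{-1}),\qquad\tau_3=\tO(n^{-2}).
\]
Algorithm~\ref{alg:rare} is run with $n^{-\kappa}\le q\le1/2$, for a fixed
$\kappa<1/2$, and with
\begin{equation}\label{eq:sigma}
 \sigma=\frac{16\,\tau_J\log n}{q}+\frac{\sqrt T\,\tau_{J+1}}{\delta}
 =\tO(\tau_J/q).
\end{equation}

\subsection{Partial unlearning}

\begin{theorem}[Pathwise partial certification]\label{thm:partial}
Assume A1--A4 and run the partial version of Algorithm~\ref{alg:rare} with
$J=1$. For every $D\in\cG_n$:
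\begin{enumerate}[itemsep=0pt]
\item round $k$ takes at most $1+B_k$ Newton--CG steps, hence at most $1+q$ in
expectation, and the fallback is never called;
\item the algorithm is $(0,\delta)$-pathwise certified;
\item $\PRD=\tO(n^{-1}q^{-2})$ w.o.p.
\end{enumerate}
\end{theorem}

\subsection{Perfect unlearning}

\begin{theorem}[Pathwise perfect certification]\label{thm:perfect}
Assume A1--A4 and run the perfect version of Algorithm~\ref{alg:rare} with
$J=2$. For every $D\in\cG_n$:
\begin{enumerate}[itemsep=0pt]
\item w.o.p., every round $k$ takes at most $2+B_k$ Newton--CG steps and the
fallback is never called;
\item the algorithm is $(0,\delta)$-pathwise certified;
\item $\PRD=\tO(n^{-3/2}q^{-1})$ w.o.p.
\end{enumerate}
\end{theorem}

For $T\asymp n$ this risk bound is polynomially smaller than the earlier
$\tO(n^{-1})$ for every permitted $q$. For example, it suffices to take the
third step on about $n^{0.51}$ of the deletions.

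\begin{remark}\label{rem:plain}
The step counts do not depend on tilting the noise. Let $1/q=\tO(1)$, and in
Algorithm~\ref{alg:rare} publish $c_k+(B_k/q)(c_k^+-c_k)$ plus fresh Gaussian
noise of level $\sigma=2T^{1/4}\tau_J/(q\sqrt\delta)+\sqrt T\tau_{J+1}/\delta$.
Conclusions 1 and 2 of both theorems remain true, with $\PRD=\tO(n^{-1/2})$ and
$\tO(n^{-5/4})$, respectively.
\end{remark}

The debiased step needs neither coins nor averaging.

\begin{theorem}[Perfect certification with a debiased step]\label{thm:debias}
Assume A1--A5 and let $D\in\cG_n$. Start round $k$ at $Y_{k-1}$, where
$Y_0=b_0$, and let its first step be debiased when $k\ge2$. Publish the
resulting center $c_k$ plus fresh $N(0,\sigma^2I)$ noise.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Take exactly one step per round, with tolerance $\tau_1$ and no gate. Let
$\sigma=2\tau_1\sqrt{2\log(2/\delta)}/\epsilon$. The algorithm is
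$(\epsilon,\delta)$-pointwise certified, and $\PRD=\tO(n^{-1})$ w.o.p.
\item Use $\Solve_k(Y_{k-1},\tau_2,2)$ with this first step. Let
$\sigma=2\tau_2\sqrt{2T\log(1/\delta)}/\epsilon$. The algorithm is
$(\epsilon,\delta)$-pathwise certified. W.o.p., every round ends within two
steps without the fallback, and $\PRD=\tO(\sqrt T\,n^{-3/2})$.
\end{enumerate}
\end{theorem}

These counts and rates are the ones \citet{shang} obtain for \emph{partial}
unlearning.

\subsection{Adaptive deletion requests}

\begin{theorem}[Arbitrary requesters]\label{thm:adaptive}
Assume A1--A4 and A6, and let $1/q=\tO(1)$. Run Algorithm~\ref{alg:rare} with
$J=1$ (partial) or $J=2$ (perfect). There are tolerances of the orders above
and a data class $\cG_n'$ of probability $1-o(1)$ such that, for every
$D\in\cG_n'$ and every adaptive requester:
\begin{enumerate}[itemsep=0pt]
\item w.o.p., the total number of steps is at most $(J+q)T+\sum_{k\le T}B_k$,
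where each evaluation of $F_k$ or $g_k$ in the fallback also counts as a step;
\item the algorithm is $(0,\delta)$-pathwise certified;
\item w.o.p., $\PRD$ is $\tO(n^{-1})$ (partial) or $\tO(n^{-3/2})$ (perfect).
\end{enumerate}
\end{theorem}

\subsection{Sharpness of the average number of Newton steps}

A \emph{perfect Newton scheme} begins round $k$ with one Newton--CG step from
$Y_{k-1}$, producing $c_k$. The type of step (ordinary or debiased) and a CG
residual threshold of at most $\sigma$ are specified in advance. The scheme then
either publishes $c_k+Z_k$, with fresh $Z_k\sim N(0,\sigma^2I)$, or takes at
least one more step, after which it may publish anything.

\begin{theorem}[Two steps are needed]\label{thm:sharp}
Let $c'<1-\gamma$, $T\to\infty$ and $\eta\in(0,1/2)$. There is a model
satisfying A1--A6 with the following property. For every sequence
$0<\sigma_n\to0$ and every perfect Newton scheme with noise level $\sigma_n$,
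there is, for large $n$, a set of datasets of probability at least $1-\eta$. At
each dataset in this set where the scheme is $(\epsilon,\delta)$-pathwise
certified, it takes at least $(2-\eta)T$ steps with probability at least
$1-\delta-\eta$.
\end{theorem}

This bound concerns Newton schemes. It does not cover methods that first
improve $Y_{k-1}$ by other means, such as gradient descent.

\section{Concluding Remark}

A hidden coin pays for the joint certificate and a bias correction pays for the
noisy restart. A second Newton step is needed on most rounds only when both
requirements are imposed. The savings are in linear solves and in noise; the
arithmetic per deletion remains $\tO(np)$. Algorithm~\ref{alg:rare} requires
its coins to stay hidden, so release times must not reveal them. Our results
are asymptotic, and we report no experiments. We do not know whether A5 can be
dropped from Theorem~\ref{thm:debias}, or A6 from Theorem~\ref{thm:adaptive}.

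\appendix
\section*{Supplementary Materials}

\section{Shared tools for tracking exact retraining}

\paragraph{Notation for the proofs.}
Unmarked norms are Euclidean or operator norms. Let $X_k$ be the retained
design, and let $A_k$ be $X_k$ stacked on $I_p$. This matrix has at most $2n$
rows, and
\[
 F_k(\beta)=\sum_{a}f_a(a^\top\beta),
\]
where $a$ runs over the rows and $f_a$ is $\ell(y_i,\cdot)$ or $\lambda r_j$.
Put
\[
 \Delta_k=b_{k-1}-b_k,\qquad
 \psi_k=\dot\ell(y_{i_k},x_{i_k}^\top b_{k-1}),\qquad
 h_k=H_k(b_k)^{-1}x_{i_k}.
\]
All $\tO$ bounds are uniform over rounds, requesters, and datasets in the class
under discussion. If $\max_i|y_i|\le C_y$, then $\mu\|b_k\|^2/2\le F_k(0)$
gives $\|b_k\|=\tO(\sqrt n)$ for every retained set.

\begin{lemma}[Results of \citealp{shang}]\label{lem:import}
Assume A1--A4.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item \emph{(Their Lemma B.2.)} There are a constant $M\ge1$, depending only on
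$\gamma$ and $C_\Sigma$, and a data class $\cG_n$ of probability $1-o(1)$ on
which $\max_i|y_i|\le C_y$ and $\|A_0\|\le M$. On $\cG_n$, for the fixed order,
$\|Xb_k\|_\infty\le P_0=\tO(1)$ for $0\le k\le c'n$, and
$\|A_kh_k\|_\infty=\tO(n^{-1/2})$ for $1\le k\le c'n$.
\item \emph{(Their Lemma G.1.)} The fallback terminates, with a measurable
output, for every dataset, starting point and $\tau>0$.
\item \emph{(Their Theorem C.1.)} Suppose that at every history the $k$th
release is a measurable center within $\tau$ of $b_k$ plus fresh
$N(0,\sigma^2I)$ noise, where $\sigma=2\tau\sqrt{2T\log(1/\delta)}/\epsilon$.
Then the $T$ releases are jointly $(\epsilon,\delta)$-indistinguishable from the
reference. The $b_k$ may be any fixed vectors.
\item \emph{(Their Lemma D.1.)} $R$ is $C^2$. If $\|\beta\|=\tO(\sqrt n)$, then
$\|\nabla R(\beta)\|=\tO(n^{-1/2})$ and $\|\nabla^2R(\beta)\|=\tO(n^{-1})$.
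\end{enumerate}
\end{lemma}

The next three lemmas apply in two settings. For the fixed order, take
$D\in\cG_n$ and $\Omega=\{u:\|Xu\|_\infty\le P_0+1\}$. For an arbitrary order,
assume A6, $\max_i|y_i|\le C_y$ and $\|A_0\|\le M$, and take $\Omega=\RR^p$. In
both settings $\Omega$ is convex and contains each $b_k+\theta$ with
$\|A_0\theta\|_\infty\le1$. There is also a deterministic $V=\tO(1)$, with
$V\ge\mu$, such that every $f_a''$ is $V$-Lipschitz and takes values in $[0,V]$
on $\{a^\top u:u\in\Omega\}$. In the first setting, the bound on $\ddot\ell$
follows from A3 and
\[
 \ddot\ell(y,t)=\dot\ell(y,t+1)-\dot\ell(y,t)
 -\int_0^1(1-z)\dddot\ell(y,t+z)\,dz .
\]
Set $K=2MV/\mu\ge2$.

\subsection{Newton--CG recursions}

\begin{lemma}[One step]\label{lem:step}
Let $u\in\Omega$ and $m=\|A_k(u-b_k)\|_4^2$, and suppose $m,\tau\le n^{-1/4}$.
An ordinary Newton--CG step with tolerance $\tau$ returns $u^+$ with
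\[
 \|u^+-b_k\|\le\|g_k(u^+)\|/\mu\le\tau/4+Km .
\]
\end{lemma}
\begin{proof}
Expanding each $f_a'$ gives, for $u'\in\Omega$,
\begin{equation}\label{eq:taylor}
 \|g_k(u')-g_k(u)-H_k(u)(u'-u)\|\le\tfrac12MV\|A_k(u'-u)\|_4^2 .
\end{equation}
With $u'=b_k$ this yields $\|u^+-b_k\|\le z:=\tau/8+Km/4=\tO(n^{-1/4})$. Hence
$u^+\in\Omega$ and $\|A_k(u^+-u)\|_4^2\le2m+2M^2z^2$. Taking $u'=u^+$ in
\eqref{eq:taylor} gives
\[
 \|g_k(u^+)\|/\mu\le\tau/8+Km/2+KM^2z^2/2 .
\]
The last term is at most $z$ for large $n$.
\end{proof}

\begin{lemma}[Deletion shift]\label{lem:shift}
We have $\|\Delta_k\|\le M|\psi_k|/\mu$ and
\[
 \|\Delta_k+\psi_kh_k\|\le\frac{M^3V}{\mu^2}\psi_k^2\|A_kh_k\|_\infty,\qquad
 \|A_k\Delta_k\|_\infty\le
 \Bigl(|\psi_k|+\frac{M^4V}{\mu^2}\psi_k^2\Bigr)\|A_kh_k\|_\infty .
\]
\end{lemma}
\begin{proof}
Let $\bar H=\int_0^1H_k(b_k+t\Delta_k)\,dt$. The optimality conditions give
$\bar H\Delta_k=-\psi_kx_{i_k}$, which proves the first bound. They also give
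\[
 \Delta_k+\psi_kh_k=-\psi_k\bar H^{-1}(H_k(b_k)-\bar H)h_k .
\]
Here $H_k(b_k)-\bar H=A_k^\top\operatorname{diag}(z)A_k$ with
$|z_a|\le V|a^\top\Delta_k|$. Its product with $h_k$ has norm at most
$M\|z\|\|A_kh_k\|_\infty\le M^2V\|\Delta_k\|\|A_kh_k\|_\infty$. This proves the
second bound, and the third follows from it.
\end{proof}

Given a deterministic $\rho$ with $n^{-1/2}\le\rho=\tO(n^{-1/2})$, call round
$k$ \emph{regular} if $\|A_k\Delta_k\|_\infty\le\rho$. For the fixed order,
$|\psi_k|=\tO(1)$ on $\cG_n$. By Lemmas~\ref{lem:import}(i)
and~\ref{lem:shift} we can then choose $\rho$ so that every round is regular,
and we do so. For adaptive requests, $\rho$ is chosen in the proof of
Theorem~\ref{thm:adaptive}. Define
\begin{equation}\label{eq:tau}
 \tau_1=4K\sqrt n\,\rho^2,\qquad\tau_{j+1}=2KM^2\tau_j^2 .
\end{equation}
These tolerances decrease in $j$ for large $n$. Also $\tau_1\ge n^{-1/2}$ and
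$\tau_2\ge n^{-1}$.

\begin{lemma}[Tracking]\label{lem:track}
Let $J\in\{1,2\}$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Suppose round $k$ is regular and $u=b_{k-1}+e+Z$, with
$\|e\|\le n^{-1/3}$ and $\|A_0Z\|_\infty\le n^{-1/2}/\log n$. Then
$\Solve_k(u,\tau_J,J)$ does not call the fallback.
\item In any round, if $\|c-b_k\|\le\tau_J$, then $\Solve_k(c,\tau_{J+1},1)$
does not call the fallback.
\end{enumerate}
\end{lemma}
\begin{proof}
For (ii), apply Lemma~\ref{lem:step} with $m\le M^2\tau_J^2$. After one step,
$\|g_k\|/\mu\le\tau_{J+1}/4+\tau_{J+1}/2$. For (i), we have $u\in\Omega$ and
\[
 \|A_k(u-b_k)\|_4\le(2n)^{1/4}\rho\,(1+1/\log n)+Mn^{-1/3}
 =(1+o(1))(2n)^{1/4}\rho .
\]
So $m\le2\sqrt n\rho^2$, and one step gives
$\|g_k\|/\mu\le\tau_J/4+\tau_1/2\le\tau_1$. This settles $J=1$. For $J=2$, part
(ii) with $J=1$ shows that the second step passes the gate if it is taken.
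\end{proof}

\subsection{A data event for all deletion orders}

For a sequence of distinct indices $i_1,\dots,i_T$, let $\mathcal V_k$ consist
of the nonzero vectors among $b_k$ and $H_k(b_k)^{-1}a$, where $a$ is a row of
$A_k$. Put
\[
 W_k=\max_{v\in\mathcal V_k}\frac{p\,(v^\top x_{i_k})^2}{C_\Sigma\|v\|^2}.
\]
There are too many orders for a useful union bound on a single $W_k$. The sum,
however, has a tail light enough to pay for all of them.

\begin{lemma}\label{lem:orders}
With probability at least $1-10/n^2$, we have $\sum_{k\le T}W_k\le16T\log n$
for every $T\le n$ and every sequence of distinct indices.
\end{lemma}
\begin{proof}
Fix the sequence and condition on the pairs indexed by $S_k$. This fixes
$\mathcal V_k$ and $W_{k+1},\dots,W_T$, while $x_{i_k}$ is still
$N(0,\Sigma/p)$. So $W_k$ is the maximum of at most $2n+1$ squares of centered
Gaussians of variance at most one. The conditional mean of $e^{W_k/4}$ is
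therefore at most $(2n+1)\sqrt2\le5n$. Applying this for $k=1,2,\dots,T$ in turn
gives $\EE\exp(\sum_kW_k/4)\le(5n)^T$. By Markov's inequality the claim fails
for this sequence with probability at most $(5n)^Tn^{-4T}$. There are at most
$n^T$ sequences of length $T$, and $\sum_{T\ge1}(5/n^2)^T\le10/n^2$.
\end{proof}

\section{Certification tools and proofs for the rare correction}

\begin{lemma}[One corrected release]\label{lem:pub}
Let $\|v\|\le q\sigma/(8\log n)$. Then $\Pub(c,v)$ uses at most three proposals
in expectation. Its law $P_v$ has density at most $3$ relative to
$N(c,\sigma^2I)$, and
\[
 \TV\bigl((1-q)N(c,\sigma^2I)+qP_v,\;N(c+v,\sigma^2I)\bigr)\le n^{-\log n}.
\]
\end{lemma}
\begin{proof}
Assume $v\ne0$ and put $t=\|v\|/\sigma$. Under $N(0,\sigma^2I)$ we have
$\Lambda_v=\exp(tG-t^2/2)$, with $G$ standard normal. Thus $\EE w_v=1$ and
$\EE(\Lambda_v-1)^2=e^{t^2}-1\le2t^2$. If $|G|\le q/(4t)$, then
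$|\log\Lambda_v|\le q/2$, and so $|\Lambda_v-1|\le q$. By Cauchy--Schwarz,
\[
 \iota:=\EE|\bar w_v-w_v|=\frac1q\EE\bigl(|\Lambda_v-1|-q\bigr)_+
 \le\frac{2t}{q}\exp\Bigl(-\frac{q^2}{64t^2}\Bigr)\le n^{-\log n}.
\]
The normalizer $m=\EE\bar w_v$ satisfies $|m-1|\le\iota\le1/3$. The accepted
proposal has relative density $\bar w_v/m\le3$, and the expected number of
proposals is $2/m\le3$. The two laws being compared have relative densities
$1-q+q\bar w_v/m$ and $1-q+qw_v$. Their distance is
\[
 \frac q2\EE|\bar w_v/m-w_v|\le\frac q2\bigl(|1-m|+\iota\bigr)\le\iota .\qedhere
\]
\end{proof}

\begin{proposition}[The whole transcript]\label{prop:path}
With \eqref{eq:sigma}, both versions of Algorithm~\ref{alg:rare} are
$(0,\delta)$-pathwise certified for every dataset and every adaptive requester.
\end{proposition}
\begin{proof}
Fix $D$ and the requester's seed. Define $c_k^+=\Solve_k(c_k,\tau_{J+1},1)$ in
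every round, whether or not it is computed. In the perfect version, $c_k$ is a
function of $S_k$ and $Y_{k-1}$. In the partial version it is a function of
$i_1,\dots,i_k$, because the carried state is never $c_k^+$. So in both versions
$c_k$ and $c_k^+$ are functions of the public history. Given that history, $Y_k$
has the mixture law of Lemma~\ref{lem:pub} with $c=c_k$ and $v=c_k^+-c_k$. By
\eqref{eq:solve} and \eqref{eq:sigma},
$\|v\|\le2\tau_J\le q\sigma/(8\log n)$.

Let $P$ and $Q$ be the actual and reference transcript laws. Let $P'$ be the law
obtained by releasing $N(c_k^+,\sigma^2I)$ at every history. Coupling round by
round gives $\TV(P,P')\le Tn^{-\log n}\le\delta/2$. The chain rule and
\eqref{eq:solve} give
$\operatorname{KL}(P'\|Q)\le T\tau_{J+1}^2/(2\sigma^2)$. By Pinsker's
inequality, $\TV(P',Q)\le\sqrt T\tau_{J+1}/(2\sigma)\le\delta/2$.
\end{proof}

\begin{lemma}[Noise and realized risk]\label{lem:risk}
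Suppose $\max_i|y_i|\le C_y$, $\|A_0\|\le M$ and $\sigma\le1$. Let
$Y_k=c_k+Z_k$, where the law of $Z_k$ given the past and $i_k$ has density at
most $3$ relative to $N(0,\sigma^2I)$. Then, w.o.p., for all $k\le T$,
\begin{equation}\label{eq:noise}
 \|A_0Z_k\|_\infty\le M\sigma\log n,\qquad
 |\nabla R(b_k)^\top Z_k|\le\|\nabla R(b_k)\|\,\sigma\log n .
\end{equation}
If \eqref{eq:noise} holds and $\max_k\|c_k-b_k\|=\tO(\sigma)$, then
$\PRD=\tO(\sigma n^{-1/2}+\sigma^2)$.
\end{lemma}
\begin{proof}
The fit $b_k$ is determined before $Z_k$ is drawn. So \eqref{eq:noise} consists
of at most $(2n+1)T$ scalar bounds, each failing with probability at most
$6e^{-(\log n)^2/2}$. Since $A_0$ contains $I_p$, it implies
$\|Y_k-b_k\|=\tO(\sigma\sqrt n)$. Expand $R$ at $b_k$ and use
Lemma~\ref{lem:import}(iv). The linear term is $\tO(\sigma n^{-1/2})$ and the
remainder is $\tO(\sigma^2)$.
\end{proof}

We also use the following identity. For a bounded random vector $\xi$, an
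independent copy $\xi'$, and an independent $Z\sim N(0,\sigma^2I)$, Gaussian
integration gives
\begin{equation}\label{eq:chi}
 1+\chi^2\bigl(\operatorname{Law}(\xi+Z)\,\|\,\operatorname{Law}(Z)\bigr)
 =\EE\,\Lambda_\xi(Z)\Lambda_{\xi'}(Z)=\EE\exp(\xi^\top\xi'/\sigma^2).
\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:partial} and~\ref{thm:perfect}]
\textbf{Tracking and stopping.} Every round is regular. Write $Z_k=Y_k-c_k$,
with $c_0=b_0$ and $Z_0=0$. By \eqref{eq:solve},
$\|c_{k-1}-b_{k-1}\|\le\tau_J\le n^{-1/3}$. The partial version starts at
$c_{k-1}$, so Lemma~\ref{lem:track}(i) applies with $Z=0$. The perfect version
starts at $c_{k-1}+Z_{k-1}$ and has $\sigma=\tO(n^{\kappa-1})$.
Lemmas~\ref{lem:pub} and~\ref{lem:risk} give
$\|A_0Z_{k-1}\|_\infty\le n^{-1/2}/\log n$ for all $k$ w.o.p., so
Lemma~\ref{lem:track}(i) applies again. By Lemma~\ref{lem:track}(ii), computing
$c_k^+$ takes one more step.

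\textbf{Certification.} This is Proposition~\ref{prop:path}.

\textbf{Population-risk degradation.} We have
$\|c_k-b_k\|\le\tau_J\le\sigma\le1$. Apply Lemma~\ref{lem:risk} with
$\sigma=\tO(n^{-1/2}/q)$ or $\sigma=\tO(n^{-1}/q)$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:plain}]
The modified center is $c_k^+ +\xi$, where $\xi=(B_k/q-1)(c_k^+-c_k)$ has mean
zero given the public history. Let
$t=\|c_k^+-c_k\|/\sigma\le q\sqrt\delta\,T^{-1/4}$. The variable
$\xi^\top\xi'/\sigma^2$ has mean zero, absolute value at most $t^2/q^2\le1$, and
second moment at most $t^4/q^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\eqref{eq:chi} bounds the $\chi^2$ divergence from $N(c_k^+,\sigma^2I)$ by
$q^2\delta^2/T$. With $P'$ as in Proposition~\ref{prop:path}, it follows that
$\operatorname{KL}(P\|P')\le q^2\delta^2$ and $\TV(P,P')\le\delta/2$. The bound
$\TV(P',Q)\le\delta/2$ is unchanged.

The modified center is within $3\tau_J/q=O(\sigma)$ of $b_k$. The noise level is
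$\tO(n^{-1/4})$ in the partial case and $\tO(n^{-3/4})$ in the perfect case.
Lemmas~\ref{lem:track} and~\ref{lem:risk} give the counts and the risk bounds as
before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Let $\cG_n'$ be the event that $\max_i|y_i|\le C_y$, $\|A_0\|\le M$, and the
conclusion of Lemma~\ref{lem:orders} holds. It does not depend on the requester.

\textbf{Cost of the fallback.} By A6, $\mu I\preceq H_k\preceq LI$ everywhere,
with $L=M^2V=\tO(1)$. Every step size $t\le1/L$ passes the line search. So each
search uses $\tO(1)$ evaluations and accepts some $t\ge t_*=\min\{1,1/(2L)\}$.
We have
\[
 2\mu\bigl(F_k-F_k(b_k)\bigr)\le\|g_k\|^2\le2L\bigl(F_k-F_k(b_k)\bigr).
\]
Hence each iteration multiplies the objective gap by at most $1-\mu t_*$. The
gap starts below $F_k(0)=\tO(n)$, and $\tau_J\ge1/n$. One fallback therefore
costs at most some $C_*=\tO(1)$ evaluations, where $C_*$ does not depend on
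$\rho$.

\textbf{Most rounds are regular.} Put $W_*=16C_*(\log n)/q=\tO(1)$. Along any
order, at most $qT/C_*$ rounds have $W_k>W_*$. In every other round,
\[
 \|A_kh_k\|_\infty\le\frac M\mu\sqrt{\frac{C_\Sigma W_*}{p}}=\tO(n^{-1/2}),
 \qquad
 |x_{i_k}^\top b_k|\le\|b_k\|\sqrt{\frac{C_\Sigma W_*}{p}}=\tO(1).
\]
Strong convexity of $F_{k-1}$ gives
$\|\Delta_k\|\le M|\dot\ell(y_{i_k},x_{i_k}^\top b_k)|/\mu=\tO(1)$. So
$|x_{i_k}^\top b_{k-1}|$ and $|\psi_k|$ are $\tO(1)$. By Lemma~\ref{lem:shift},
one deterministic $\rho=\tO(n^{-1/2})$, with $\rho\ge n^{-1/2}$, makes all these
rounds regular. Use it in \eqref{eq:tau}.

\textbf{Conclusion.} Errors in irregular rounds do not propagate, because
\eqref{eq:solve} always holds. The first bound in \eqref{eq:noise} covers all
rows of $A_0$, so it remains usable when $i_k$ depends on $Z_{k-1}$. As in the
proof of Theorems~\ref{thm:partial} and~\ref{thm:perfect}, w.o.p.\ every regular
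round costs at most $J+B_k$. By Lemma~\ref{lem:track}(ii), every other round
costs at most $J+B_k+C_*$. Summing proves conclusion 1.
Proposition~\ref{prop:path} and Lemma~\ref{lem:risk} prove conclusions 2 and 3.
\end{proof}

\section{The debiased step}

Assume A1--A5 and the fixed order. Let $D\in\cG_n$ and $\sigma=\tO(n^{-1/2})$.
For $k\ge2$ write $A=A_k$, $b=b_k$ and $H=H_k(b_k)$, and define
\[
 \xi_k(z)=\frac12H^{-1}\sum_af_a'''(a^\top b)
 \bigl[2(a^\top\Delta_k)(a^\top z)+(a^\top z)^2-\sigma^2\|a\|^2\bigr]a .
\]

\begin{lemma}[Expansion]\label{lem:expand}
Let $u=b_{k-1}+e+Z$, with $\|e\|\le n^{-1/3}$ and
$\|A_0Z\|_\infty\le M\sigma\log n$. A debiased step from $u$ with tolerance at
most $\tau_1$ returns $u^+$ with $\|u^+-b-\xi_k(Z)\|\le\tau_1/2$.
\end{lemma}
\begin{proof}
Put $\theta_0=\Delta_k+Z$ and $\theta=\theta_0+e=u-b$. Then $u\in\Omega$,
$\|A\theta\|_\infty=O(n^{-1/3})$, and both $\|A\theta\|_4$ and $\|A\theta_0\|_4$
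are $\tO(n^{-1/4})$. We use the identity
\[
 f''(x+t)t-f'(x+t)+f'(x)=\int_0^tzf'''(x+z)\,dz .
\]
With \eqref{eq:debias}, it shows that $H_k(u)(u^+-b)$ equals $A^\top\varrho$
plus the CG residual, where
\begin{equation}\label{eq:remainder}
 \varrho_a=\int_0^{a^\top\theta}zf_a'''(a^\top b+z)\,dz
 -\frac{\sigma^2}2\|a\|^2f_a'''(a^\top u).
\end{equation}
Let $\varrho^0_a=\frac12f_a'''(a^\top b)[(a^\top\theta_0)^2-\sigma^2\|a\|^2]$,
so that $\|\varrho^0\|=\tO(n^{-1/2})$. Freeze $f_a'''$ at $a^\top b$ using A5,
and then replace $\theta$ by $\theta_0$. This gives
\begin{align*}
 \|\varrho-\varrho^0\|
 &\le\tO(1)\|A\theta\|_\infty^\alpha\bigl(\|A\theta\|_4^2+\sqrt n\sigma^2\bigr)
 +V\|Ae\|_4\|A(\theta+\theta_0)\|_4\\
 &=\tO(n^{-1/2-\alpha/3}+n^{-7/12}).
\end{align*}
Also $\|H_k(u)^{-1}-H^{-1}\|\le M^2V\|A\theta\|_\infty/\mu^2=\tO(n^{-1/3})$.
Therefore
\[
 \|u^+-b-H^{-1}A^\top\varrho^0\|\le\tau_1/8+o(n^{-1/2}).
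\]
Finally,
\[
 H^{-1}A^\top\varrho^0-\xi_k(Z)
 =\frac12H^{-1}\sum_af_a'''(a^\top b)(a^\top\Delta_k)^2a
\]
has norm at most $\frac K4\sqrt{2n}\,\rho^2\le\tau_1/8$. Since
$\tau_1\ge n^{-1/2}$, the claim follows.
\end{proof}

The norm of $\xi_k(Z)$ may exceed $\sigma$. The next lemma shows that each fixed
projection of it is far smaller.

\begin{lemma}[The fluctuation is spread out]\label{lem:spread}
Let $Z\sim N(0,\sigma^2I)$ and
$\vartheta=2KM^2\sigma(\sigma+\rho)=\tO(n^{-1})$. Then
\begin{equation}\label{eq:mgf}
 \EE\exp(v^\top\xi_k(Z))\le\exp(\vartheta^2\|v\|^2)
 \qquad\text{whenever }\vartheta\|v\|\le1 .
\end{equation}
In particular, w.o.p.,
\begin{equation}\label{eq:xi}
 \|A\xi_k(Z)\|_\infty\le M\vartheta\log^2n .
\end{equation}
On this event, $\|\xi_k(Z)\|=\tO(n^{-1/2})$ and
$\|A\xi_k(Z)\|_4=\tO(n^{-3/4})$.
\end{lemma}
\begin{proof}
Put $\pi_a=\frac12f_a'''(a^\top b)\,a^\top H^{-1}v$, so that
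$\|\pi\|\le K\|v\|/4$. Then
\[
 v^\top\xi_k(Z)=l^\top Z+Z^\top\Pi Z-\sigma^2\operatorname{tr}\Pi,\qquad
 l=2\sum_a\pi_a(a^\top\Delta_k)a,\qquad
 \Pi=A^\top\operatorname{diag}(\pi)A .
\]
We have $\|l\|\le2M\rho\|\pi\|$ and $\|\Pi\|_{\rm F}\le M^2\|\pi\|$. In
particular $2\sigma^2\|\Pi\|\le\vartheta\|v\|/4\le1/4$. For standard normal $G$
and $|x|\le1/4$, we have $\EE e^{x(G^2-1)}\le e^{2x^2}$. Cauchy--Schwarz and
diagonalization of $\Pi$ now bound the left side of \eqref{eq:mgf} by
\[
 \exp\bigl(\sigma^2\|l\|^2+4\sigma^4\|\Pi\|_{\rm F}^2\bigr)
 \le\exp(\vartheta^2\|v\|^2).
\]
For each row $a$, take $v=\pm a/(M\vartheta)$ and apply Markov's inequality.
Then \eqref{eq:xi} fails with probability at most $4n\,e^{1-\log^2n}$. The last
two bounds hold because $A$ contains $I_p$ and has at most $2n$ rows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:debias}]
In both parts $\sigma=\tO(n^{-1/2})$. Let $Z_k=Y_k-c_k$, $\xi_1=0$, and
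$\xi_k=\xi_k(Z_{k-1})$ for $k\ge2$. Let $E_k$ be the event that
\eqref{eq:noise} holds for $Z_1,\dots,Z_{k-1}$ and \eqref{eq:xi} holds for
$\xi_2,\dots,\xi_k$. It depends only on $Z_1,\dots,Z_{k-1}$. Moreover
$E_T\subseteq E_k$, and $E_T$ holds w.o.p.

\textbf{(a) Tracking and risk.} We claim that on $E_k$
\begin{equation}\label{eq:claim}
 \|c_k-b_k-\xi_k\|\le\tau_1 .
\end{equation}
For $k=1$ this follows from Lemma~\ref{lem:track}(i). If it holds for $k-1$,
then $\|c_{k-1}-b_{k-1}\|=\tO(n^{-1/2})\le n^{-1/3}$, and
Lemma~\ref{lem:expand} proves it for $k$. Since $\sigma\ge n^{-1/2}$, all center
errors are $\tO(\sigma)$ on $E_T$. Lemma~\ref{lem:risk} gives
$\PRD=\tO(n^{-1})$.

\textbf{(a) Certification.} Let $Y_k'=b_k+\xi_k+Z_k$, and condition on
$Z_1,\dots,Z_{k-1}$. On $E_k$, by \eqref{eq:claim} and
Lemma~\ref{lem:import}(iii) with $T=1$, the conditional laws of $Y_k$ and $Y_k'$
are $(\epsilon,\delta/2)$-indistinguishable. Integrating, their marginal laws
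are $(\epsilon,\delta/2+o(1))$-indistinguishable.

It remains to compare $\xi_k+Z_k$ with $Z_k$ for $k\ge2$. Let $\bar\xi$ have the
law of $\xi_k$ conditioned on \eqref{eq:xi}. This changes the law by $o(1)$ in
total variation. For an independent copy $\bar\xi'$, the vector
$v=\bar\xi'/\sigma^2$ satisfies $\vartheta\|v\|=\tO(n^{-1/2})$. Conditioning on
$\bar\xi'$ and using \eqref{eq:mgf},
\[
 \EE\exp(\bar\xi^\top\bar\xi'/\sigma^2)\le(1+o(1))\exp(\tO(n^{-1}))=1+o(1).
\]
By \eqref{eq:chi}, the law of $Y_k'$ is within $o(1)$ of $N(b_k,\sigma^2I)$ in
total variation, uniformly in $k$. So $Y_k$ and the reference release are
$(\epsilon,\delta/2+o(1))$-indistinguishable, which suffices for large $n$.

\textbf{(b)} The gate and the fallback ensure $\|c_k-b_k\|\le\tau_2$ at every
history. Certification follows from Lemma~\ref{lem:import}(iii), and the risk
bound from Lemma~\ref{lem:risk}. Lemma~\ref{lem:track}(i) bounds the steps in
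round $1$. For $k\ge2$, on $E_T$, Lemmas~\ref{lem:expand} and~\ref{lem:spread}
show that the first step returns a point $u^+\in\Omega$ with
\[
 \|A(u^+-b_k)\|_4\le M\tau_1/2+\tO(n^{-3/4})\le M\tau_1 .
\]
If a second step is taken, Lemma~\ref{lem:step} gives
$\|g_k\|/\mu\le\tau_2/4+KM^2\tau_1^2\le\tau_2$. The gate therefore passes.
\end{proof}

\section{Stopping-count sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $x_i\sim N(0,I/p)$ and $y_i\sim N(0,1)$ be independent. Take
$\ell(y,t)=(y-t)^2/2$, $\lambda=1$, and
\[
 r_j''(t)=2+\sin(\omega t),\qquad r_j(0)=r_j'(0)=0,
\]
for a constant $\omega\ge1$ chosen below. Then A1--A6 hold with $\mu=1$. When
$\|X_k\|\le M$ we have $I\preceq H_k\preceq LI$ everywhere, where $L=M^2+3$ does
not depend on $\omega$.

The smallest singular value of an $m\times p$ standard Gaussian matrix is at
least $\sqrt m-\sqrt p-t$ with probability at least $1-e^{-t^2/2}$
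\citep{davidson}. Since $c'<1-\gamma$, there is a constant $\lambda_0>0$ such
that $X_k^\top X_k\succeq X_T^\top X_T\succeq\lambda_0I$ with probability
$1-o(1)$. Put $\eta'=\eta^3/20$. Choose $\Gamma$ with
$\Phi(-\Gamma/2)\le\eta'$, where $\Phi$ is the standard normal distribution
function.

\textbf{Step 1: one step leaves an error of many standard deviations.}
The point $c_k$ is a function of $D$ and $Y_{k-1}$, so it is also defined along
the reference transcript. We show that, for a suitable $\omega$, jointly over
the data and the reference noise,
\begin{equation}\label{eq:far}
 \PP(\|c_k-b_k\|<\Gamma\sigma)\le\eta'\qquad(2\le k\le T).
\end{equation}
Drop the index $k$ from $b_k,\Delta_k,\psi_k,h_k$. Write
$\theta=Y_{k-1}-b=\Delta+Z$, where $Z\sim N(0,\sigma^2I)$ is independent of the
data. Let $\chi=1$ for a debiased step and $\chi=0$ otherwise. The loss has zero
third derivative. So, as in \eqref{eq:remainder}, when $\|X_k\|\le M$ we have
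$\|c_k-b\|\ge(\|\varrho\|-\sigma)/L$ for a vector $\varrho\in\RR^p$ with
\begin{equation}\label{eq:coord}
 \Bigl|\varrho_j-\frac\omega2\cos(\omega b_j)(\theta_j^2-\chi\sigma^2)\Bigr|
 \le\omega^2|\theta_j|(\theta_j^2+\sigma^2).
\end{equation}
Let $j$ be a uniformly random coordinate. We check that each of the following
events fails with probability at most $\eta'/8$ for large $n$, provided
$\varkappa>0$ is small enough. The choice of $\varkappa$ does not depend on
$\omega$.

(a) \emph{$|\cos(\omega b_j)|\ge\varkappa$.} The fit solves
$X_k^\top X_kb+\nabla r(b)=\zeta$, where $\zeta=\sum_{i\in S_k}y_ix_i$ is
$N(0,X_k^\top X_k)$ given $X$. Condition on an $X$ satisfying the two spectral
bounds, and on the coordinates of $\zeta$ other than $j$. Then $\zeta_j$ is
Gaussian with variance at least $\lambda_0$, and
$\partial b_j/\partial\zeta_j=[H_k(b)^{-1}]_{jj}\in[1/L,1]$. For
$\varkappa\le1/2$, the bad values of $\zeta_j$ thus form intervals of length at
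most $\pi\varkappa L/\omega$, separated by gaps of length at least
$\pi/(2\omega)$. Apart from at most three intervals near the mode, each has at
most $2\varkappa L$ times the mass of the adjacent gap on the side of the mode.
The density is bounded, so the total bad mass is $O(\varkappa)$, uniformly in
$\omega\ge1$.

(b) \emph{$|\Delta_j|\ge\varkappa/\sqrt p$.} On $\cG_n$, Lemma~\ref{lem:shift}
gives $\|\Delta+\psi h\|=\tO(n^{-1/2})$. So $|\Delta_j+\psi h_j|\le n^{-3/4}$
with probability $1-o(1)$. Given retained data with $\|X_k\|\le M$, the variable
$\sqrt p\,h_j$ is Gaussian with variance at least $L^{-2}$. On $\cG_n$ we also
have $|x_k^\top\Delta|\le M^2|\psi|$, and hence
$|\psi|\ge|y_k-x_k^\top b|/(1+M^2)$. Here $y_k$ is standard normal and
independent of $x_k^\top b$. Thus $\sqrt p\,|h_j|$ and $|\psi|$ each fall below
$\sqrt{2\varkappa}$ with probability $O(\sqrt\varkappa)+o(1)$, which proves the
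claim.

(c) \emph{$|Z_j|\le\sigma/\varkappa$ and
$|\theta_j^2-\chi\sigma^2|\ge\varkappa(\Delta_j^2+\sigma^2)$.} The first
condition is a Gaussian tail bound. For the second, condition on
$m=\Delta_j/\sigma$, so that $\theta_j/\sigma=m+G$ with $G$ standard normal. Fix
a large constant $m_0\ge3$. If $|m|\ge m_0$, then
$(m+G)^2-1\ge(m^2+1)/8$ unless $|G|>m_0/2$. If $|m|<m_0$, failure requires
$|(m+G)^2-\chi|<\varkappa(m_0^2+1)$. This confines $G$ to a set whose length
tends to zero with $\varkappa$, uniformly in $m$.

Call $j$ good if (a)--(c) hold and $D\in\cG_n$. A random $j$ is good with
probability at least $1-\eta'/2$. By Markov's inequality, with probability at
least $1-\eta'$ at least half of the coordinates are good. For a good $j$ we
have $|\theta_j|\le\rho+\sigma/\varkappa=o(1)$, so the right side of
\eqref{eq:coord} is $o(\Delta_j^2+\sigma^2)$. Therefore
\[
 |\varrho_j|\ge\frac{\varkappa^2\omega}4(\Delta_j^2+\sigma^2)
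 \ge\frac{\varkappa^2\omega}2|\Delta_j|\sigma
 \ge\frac{\varkappa^3\omega\sigma}{2\sqrt p}.
\]
Hence $\|\varrho\|\ge\varkappa^3\omega\sigma/3$. Choosing
$\omega=3(L\Gamma+1)/\varkappa^3$ proves \eqref{eq:far}.

\textbf{Step 2: a test on the transcript.} Let $I_1=0$, and for $k\ge2$ let
\[
 I_k=\mathbf 1\bigl\{\|c_k-b_k\|\ge\Gamma\sigma,\
 \|Y_k-b_k\|\le\|Y_k-c_k\|\bigr\}.
\]
Put $U=T^{-1}\sum_{k\le T}(1-I_k)$. Given $D$, this is a function of the
transcript. Under the reference, \eqref{eq:far} gives
$\EE U\le1/T+\eta'+\Phi(-\Gamma/2)\le3\eta'$. Apply Markov's inequality twice.
On a set of datasets of probability at least $1-\eta$, the reference has
$U>\eta/2$ with conditional probability at most $6\eta'/\eta^2$. If the scheme
is pathwise certified at such a dataset, it has $U>\eta/2$ with probability at
most $\delta+6e\eta'/\eta^2$.

Now run the scheme. A round with only one step has $Y_k=c_k+Z_k$. For it to have
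$I_k=1$, the fresh noise must have a component of at least $\Gamma\sigma/2$ in
the direction of $b_k-c_k$. This has probability at most $\eta'$. So the number
of one-step rounds with $I_k=1$ exceeds $\eta T/2$ with probability at most
$2\eta'/\eta$. The two exceptional events have total probability at most
\[
 \delta+6e\eta'/\eta^2+2\eta'/\eta\le\delta+\eta .
\]
Outside them, at most $\eta T$ rounds take only one step, and the total number
of steps is at least $(2-\eta)T$.
\end{proof}

\end{document}
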